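# A Short Proof of the Convergence of Interior Point Sensitivities in Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider parameter dependent quadratic problems with a pointwise lower bound on the control. The Hessian is a uniformly positive multiplication operator plus a positive semidefinite operator that maps $L_2$ into $L_\infty$. Suppose that the gradient is differentiable and Lipschitz in the parameter, and that strong complementarity holds with exponent $r\in(0,1]$. Griesse and Weiser showed that the parametric sensitivities on the central path then converge to those of the optimal solution at the rate $\mu^{r/(2q)}$ in $L_q$, $2\le q<\infty$. We give a short, self-contained proof. It compares the two sensitivities directly by one elementary pointwise inequality, without differentiating along the central path. The same inequality yields the existence of the sensitivities and the convergence rates of the solutions.

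**AMS MSC 2020:** 90C51, 90C31, 49K40

**Keywords:** central path, parametric sensitivity, control constraints, strong complementarity

## 1 Introduction

The subject of this note is the problem

$$\min_u J(u;p)\quad\text{s.t. } g(u):=u-a\ge 0, \tag{1}$$

in which the control $u$ is a scalar function on a domain $\Omega$ and $p$ is a parameter. The objective is a uniformly convex quadratic functional of the kind that arises in elliptic optimal control, see Section 2.

Interior point methods replace the complementarity condition between $g(u)$ and its multiplier $\eta$ by $g(u)\eta=\mu$, and follow the resulting solutions $v(p,\mu)=(u,\eta)$ as $\mu\searrow0$. Their function space theory is developed in [11, 14, 15, 16]. Sensitivity analysis, on the other hand, deals with the derivative $v_p(p,0)$ of the exact solution [5, 9]. In finite dimensions, derivatives of relaxed solutions serve as smooth substitutes for this derivative [12], and a consistency result for a related penalty smoothing is given in [7].

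Griesse and Weiser [6] connected the two subjects in function space. They assume that $J_u$ is differentiable and Lipschitz in $p$, and that the set where $g(u)+\eta\le\epsilon$ at the exact solution has measure $O(\epsilon^r)$, with $0<r\le1$. Their main theorem [6, Theorem 4.8] states that, for small $\mu$,

$$\|v_p(p,\mu)-v_p(p,0)\|_{L_q}\le c\,\mu^{r/(2q)},\qquad 2\le q<\infty. \tag{2}$$

Their proof, the only one we know, starts by splitting $\Omega$ into almost active and almost inactive sets. It inverts the linearized optimality system by two applications of a saddle point lemma [1]. It then estimates $v_\mu$ and the mixed derivative $v_{p\mu}$, integrates over $\mu$, and identifies the limit with $v_p(p,0)$. The existence of $v_p(p,0)$ comes from a separate argument based on an implicit function theorem for generalized equations [4].

We prove (2) under the same hypotheses without these steps. The idea is that a pair of functions $(w,\zeta)$ is controlled by the residual $J_{uu}w-\zeta$ together with *any function lying between $w$ and $\zeta$* (Lemma 3.1). For the difference of the two sensitivities, a suitable function is the weighted mean whose weights are the exact multiplier and the exact slack. This mean is estimated in one line. Apart from Banach's fixed point theorem and basic integration theory, no outside result is used. We also recover the other convergence estimates of [6]. The factor $q/r$ produced there by the integration over $\mu$ does not arise.

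Several ingredients have precedents. Lemma 3.1 is related to the natural residual error bounds for linear complementarity problems [10, 3], and it takes the place of [6, Lemma 4.2]. Passing from an $L_2$ bound to a pointwise bound through the smoothing property of the Hessian is a standard device, also used in [6], as is integration over level sets. Our existence proof is the contraction argument of Lions and Stampacchia [8], with the projection replaced by the Chen–Harker–Kanzow–Smale function [2].

Section 2 fixes the setting and constructs the central path. Section 3 contains the pointwise inequality and the existence of the sensitivities. The convergence rates are proved in Section 4, and Section 5 shows that the exponents in $L_q(\Omega)$ are sharp.

The letter $c$ stands for constants that depend only on the problem data and on the constants in the assumptions. In particular, they do not depend on $\mu$, on $q$, or on the direction of differentiation. Pointwise relations hold almost everywhere. For a pair we write $|(w,\zeta)|=|w|+|\zeta|$, and $\|\cdot\|_q$ is the norm of $L_q=L_q(\Omega)$. For $q=\infty$, exponents are read with $1/q=0$.

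## 2 Problem Setting

Let $\Omega\subset\mathbb R^d$ have finite measure, let $a\in L_\infty$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2$. The parameter ranges over an open subset $U$ of a normed space $P$. The objective is

$$J(u;p)=\tfrac12\langle u,K(p)u\rangle+\tfrac12\langle u,\alpha(p)u\rangle+\langle f(p),u\rangle,\qquad u\in L_\infty .$$

For every $p\in U$ we require the following:

- The linear operator $K(p):L_2\to L_\infty$ is bounded. As an operator on $L_2$, it is self-adjoint and positive semidefinite.
- The functions $\alpha(p)$ and $f(p)$ belong to $L_\infty$, and $\underline\alpha:=\operatorname{ess\,inf}\alpha(p)>0$.

This is the setting of [6], except that $K(p)$ need not be compact. Finiteness of $|\Omega|$ is implicit there, and is in any case forced by Assumption 4.1 below.

Suppressing $p$, we write $A=K+\alpha I$, so that $J_u(u;p)=Au+f$. The optimality system and its relaxation are the cases $\mu=0$ and $\mu>0$ of

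$$\eta=J_u(u;p),\qquad g(u)\ge0,\qquad \eta\ge0,\qquad g(u)\,\eta=\mu. \tag{3}$$

**Lemma 2.1.** *For every $p\in U$ and $\mu\ge0$, system (3) has exactly one solution $v(p,\mu)=(u,\eta)\in L_\infty\times L_\infty$. For $\mu=0$, its first component is the unique minimizer of (1).*

*Proof.* Put $\tau=1/\|A\|_{L_2\to L_2}$ and $\phi(y)=\frac12\big(y+\sqrt{y^2+4\tau\mu}\big)$. For real numbers $g,\eta$, the equation $g=\phi(g-\tau\eta)$ says that $g+\tau\eta\ge0$ and $g\eta=\mu$. This is equivalent to $g,\eta\ge0$ and $g\eta=\mu$. Hence (3) amounts to

$$u=a+\phi\big(u-a-\tau(Au+f)\big).$$

The function $\phi$ has Lipschitz constant $1$, and $\|I-\tau A\|_{L_2\to L_2}\le1-\tau\underline\alpha<1$. So there is exactly one solution in $L_2$. With $g=g(u)$ we have

$$(\alpha g+\eta)^2=(\alpha g-\eta)^2+4\alpha\mu=(Ku+f+\alpha a)^2+4\alpha\mu\in L_\infty,$$

so the nonnegative functions $g$ and $\eta$ are bounded. If $\mu=0$, every admissible $u'\ne u$ satisfies $J(u';p)-J(u;p)>\langle\eta,u'-u\rangle=\langle\eta,g(u')\rangle\ge0$. $\square$

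From now on $p\in U$ is a fixed reference parameter, and $A$, $K$, $\alpha$ are evaluated at $p$. We abbreviate $v^\mu=(u^\mu,\eta^\mu)=v(p,\mu)$ and $g^\mu=g(u^\mu)$. Subscripts $p$ and $\mu$ denote derivatives.

## 3 Parametric Sensitivity Analysis

We say that $e$ *lies between* $w$ and $\zeta$ if $(w-e)(\zeta-e)\le0$. This holds in particular for every weighted mean

$$e=\frac{\eta w+g\zeta}{g+\eta},\qquad g,\eta\ge0,\quad g+\eta>0.$$

One of the two weights may vanish, which will allow us to use the weights of the unrelaxed solution.

**Lemma 3.1.** *Let $w,\zeta,e\in L_\infty$, with $e$ lying between $w$ and $\zeta$. Then*

$$|(w,\zeta)|\le c\,\big(\|Aw-\zeta\|_\infty+|e|+\|e\|_2\big). \tag{4}$$

*Consequently, $\|(w,\zeta)\|_q\le c\,(\|Aw-\zeta\|_\infty+\|e\|_q)$ for $q\in[2,\infty]$.*

*Proof.* Put $\hat w=w-e$, $\hat\zeta=\zeta-e$ and

$$h=A\hat w-\hat\zeta=(Aw-\zeta)-Ke+(1-\alpha)e.$$

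Both $|h|$ and $\|h\|_2$ are bounded by the right hand side of (4). We use $\hat w\hat\zeta\le0$ twice. First, it gives $\underline\alpha\|\hat w\|_2^2\le\langle A\hat w,\hat w\rangle\le\langle h,\hat w\rangle$, so $\|\hat w\|_2\le\|h\|_2/\underline\alpha$. Second, it gives

$$\alpha|\hat w|+|\hat\zeta|=|\alpha\hat w-\hat\zeta|=|h-K\hat w|\le|h|+c\,\|h\|_2 .$$

Since $|(w,\zeta)|\le|(\hat w,\hat\zeta)|+2|e|$, this proves (4). The $L_q$ bound follows because $|\Omega|<\infty$. $\square$

The lemma applies to differences of solutions because complementarity is a monotone relation. For nonnegative numbers $g,\eta,g',\eta'$,

$$g\eta=g'\eta'\quad\Longrightarrow\quad(g'-g)(\eta'-\eta)\le0, \tag{5}$$

since increasing both factors strictly would increase the product strictly.

**Corollary 3.2.** *For $\mu\ge0$, let $e^\mu=\min\{g^\mu,\eta^\mu\}$. Then*

$$|v^\mu-v^0|\le c\,\big(e^\mu+\|e^\mu\|_2\big)\le c\sqrt\mu. \tag{6}$$

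*Proof.* The pairs $(g^\mu-e^\mu,\eta^\mu-e^\mu)$ and $(g^0,\eta^0)$ are nonnegative and have product zero. By (5), $e^\mu$ lies between $w=u^\mu-u^0$ and $\zeta=\eta^\mu-\eta^0$. Moreover, $Aw=\zeta$ and $0\le e^\mu\le\sqrt\mu$, so Lemma 3.1 gives the claim. $\square$

The dependence on the parameter is subject to the following conditions, which are contained in [6, Assumption 3.1].

**Assumption 3.3.**

(a) For each $u\in L_\infty$, the map $J_u(u;\cdot):U\to L_\infty$ is Fréchet differentiable at $p$.

(b) The bound $\|J_u(u;p')-J_u(u;p)\|_\infty\le c\,\|p'-p\|_P$ holds for all $p'$ near $p$ and all $u$ in some $L_\infty$ ball around $u^0$.

Let $\delta p$ be a direction of unit norm. For small $t>0$, set

$$R_t(u)=\frac{J_u(u;p+t\,\delta p)-J_u(u;p)}{t},\qquad R_0(u)=\lim_{t\searrow0}R_t(u)=J_{up}(u;p)\,\delta p .$$

These maps are affine in $u$ and uniformly bounded on a fixed ball around $u^0$. Therefore, for all small $t\ge0$ and all $u,u'\in L_\infty$,

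$$\|R_t(u^0)\|_\infty\le c,\qquad \|R_t(u)-R_t(u')\|_\infty\le c\,\|u-u'\|_\infty. \tag{7}$$

We can now treat the relaxed and the exact sensitivities together.

**Theorem 3.4.** *Let Assumption 3.3 hold, let $0\le\mu\le1$, and suppose that $g^\mu+\eta^\mu>0$, which is automatic for $\mu>0$. Then $v(\cdot,\mu)$ is Fréchet differentiable at $p$ in $L_q\times L_q$ for $2\le q<\infty$, and also for $q=\infty$ if $\mu>0$. Its derivative $v_p^\mu=(u_p^\mu,\eta_p^\mu)$ in the unit direction $\delta p$ is the unique bounded solution of*

$$Au_p^\mu-\eta_p^\mu=-R_0(u^\mu),\qquad \eta^\mu u_p^\mu+g^\mu\eta_p^\mu=0, \tag{8}$$

*and $\|v_p^\mu\|_\infty\le c$.*

*Proof.* We drop the superscript $\mu$. Let $z_t=(w_t,\zeta_t)=\big(v(p+t\,\delta p,\mu)-v(p,\mu)\big)/t$. Subtracting the two systems (3) yields

$$Aw_t-\zeta_t=-R_t(u+tw_t),\qquad \eta w_t+g\zeta_t=-t\,w_t\zeta_t, \tag{9}$$

and $w_t\zeta_t\le0$ by (5). Lemma 3.1 with $e=0$, together with (6) and (7), gives $\|z_t\|_\infty\le c\,(1+t\|z_t\|_\infty)$. Hence $\|z_t\|_\infty\le c$ for small $t$.

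It follows from (7) that $R_t(u+tw_t)\to R_0(u)$ in $L_\infty$. The weighted mean $e_t=(\eta w_t+g\zeta_t)/(g+\eta)$ is bounded by $|z_t|$, so (9) gives

$$|e_t|\le c\,\min\{1,\ t/(g+\eta)\}.$$

Thus $e_t\to0$ in $L_q$ for $q<\infty$ by dominated convergence. If $\mu>0$, the convergence is uniform because $g+\eta\ge2\sqrt\mu$.

Now $e_t-e_{t'}$ is a weighted mean of the components of $z_t-z_{t'}$. By Lemma 3.1, $z_t$ is therefore Cauchy in $L_q\times L_q$ as $t\searrow0$. Its limit is bounded by $c$, and it solves (8) by (9).

Lemma 3.1 with $e=0$ shows that (8) has at most one bounded solution, so the limit depends linearly on the direction. All the convergences above are uniform in the unit vector $\delta p$, which gives Fréchet differentiability. $\square$

For $\mu=0$, the second equation in (8) says that $u_p^0$ vanishes on the active set and $\eta_p^0$ on the inactive set, in agreement with [6, Theorem 3.2]. That theorem also gives directional derivatives without strict complementarity. We do not treat this case, since the hypothesis of the convergence theorem excludes it.

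## 4 Convergence of Solutions and Sensitivities

The rates depend on the size of the region where slack and multiplier are both small. Put $s=g^0+\eta^0$. The following strong complementarity condition is [6, Assumption 4.4], see also [13].

**Assumption 4.1.** There are $C>0$ and $0<r\le1$ such that $|\{s\le\epsilon\}|\le C\epsilon^r$ for all $\epsilon>0$.

In particular $s>0$ almost everywhere, so Theorem 3.4 covers $\mu=0$. All errors will be expressed through the single function

$$m=\min\{1,\ \sqrt\mu/s\}.$$

**Lemma 4.2.** *Under Assumption 4.1, $\|m\|_q\le c\,\mu^{r/(2q)}$ for $\mu>0$ and $q\in[2,\infty]$.*

*Proof.* The case $q=\infty$ is clear. Since $m\le1$, and since $m>t$ implies $s<\sqrt\mu/t$, we have for $2\le q<\infty$

$$\int_\Omega m^q\le\int_\Omega m^2=\int_0^1 2t\,|\{m>t\}|\,dt\le2C\mu^{r/2}\int_0^1t^{1-r}\,dt\le2C\mu^{r/2}.\qquad\square$$

We first recover the error estimate of [6, Theorem 4.6] for the solutions. It is not needed for the main theorem.

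**Theorem 4.3.** *Under Assumption 4.1, for $\mu>0$ and $q\in[2,\infty]$,*

$$|v^\mu-v^0|\le c\sqrt\mu\,\big(m+\mu^{r/4}\big),\qquad \|v^\mu-v^0\|_q\le c\,\mu^{(r+q)/(2q)}. \tag{10}$$

*Proof.* By (6), $s\,e^\mu\le(g^\mu+\eta^\mu+c\sqrt\mu)\,e^\mu\le c\mu$. Together with $e^\mu\le\sqrt\mu$, this gives $e^\mu\le c\sqrt\mu\,m$. Insert this bound into (6) and use Lemma 4.2. $\square$

The main theorem follows by subtracting two copies of (8).

**Theorem 4.4.** *Let Assumptions 3.3 and 4.1 hold. Then, for $0<\mu\le1$ and every unit direction $\delta p$,*

$$|v_p^\mu-v_p^0|\le c\,\big(m+\mu^{r/4}\big), \tag{11}$$

*and*

$$\|v_p^\mu-v_p^0\|_q\le c\,\mu^{r/(2q)}\qquad\text{for all } q\in[2,\infty).$$

*Proof.* Let $(w,\zeta)=v_p^\mu-v_p^0$. The first equation in (8), together with (7) and (6), gives

$$\|Aw-\zeta\|_\infty=\|R_0(u^\mu)-R_0(u^0)\|_\infty\le c\sqrt\mu .$$

Consider the weighted mean $e=(\eta^0w+g^0\zeta)/s$. By Theorem 3.4, $|e|\le|(w,\zeta)|\le c$. The second equation in (8), used at $0$ and then at $\mu$, shows that

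$$s\,e=\eta^0u_p^\mu+g^0\eta_p^\mu=(\eta^0-\eta^\mu)\,u_p^\mu+(g^0-g^\mu)\,\eta_p^\mu .$$

Hence $s|e|\le c\sqrt\mu$ by (6) and Theorem 3.4. The two bounds on $e$ combine to $|e|\le c\,m$, and Lemma 3.1 yields

$$|(w,\zeta)|\le c\,\big(\sqrt\mu+m+\|m\|_2\big).$$

Both claims now follow from Lemma 4.2, since $\sqrt\mu\le\mu^{r/4}\le\mu^{r/(2q)}$. $\square$

Because (10) and (11) hold pointwise, they contain the local estimates of [6, Theorem 4.9].

**Corollary 4.5.** *Let Assumptions 3.3 and 4.1 hold, and put $D_\beta=\{s\ge\beta\}$ for $\beta>0$. Then, for $0<\mu\le1$,*

$$\|v^\mu-v^0\|_{L_\infty(D_\beta)}\le c\,(1+\beta^{-1})\,\mu^{(r+2)/4},\qquad \|v_p^\mu-v_p^0\|_{L_\infty(D_\beta)}\le c\,(1+\beta^{-1})\,\mu^{r/4}.$$

*Proof.* On $D_\beta$ we have $m\le\sqrt\mu/\beta\le\mu^{r/4}/\beta$. $\square$

**Remark 4.6.** Under Assumption 4.1, the slope bound $\|v_\mu\|_q\le c\,\mu^{(r-q)/(2q)}$ of [6, Theorem 4.6], for $\mu>0$ and $q\in[2,\infty]$, also follows from Lemma 3.1. For positive $\nu\ne\mu$, the quotient $(w,\zeta)=(v^\nu-v^\mu)/(\nu-\mu)$ satisfies

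$$Aw=\zeta,\qquad(\eta^\mu+\eta^\nu)\,w+(g^\mu+g^\nu)\,\zeta=2 .$$

The weights sum to at least $2\sqrt\mu$, so $\|(w,\zeta)\|_\infty\le c/\sqrt\mu$. Therefore $\eta^\mu w+g^\mu\zeta=1-(\nu-\mu)w\zeta$ tends to $1$ uniformly as $\nu\to\mu$. As in the proof of Theorem 3.4, the quotients are Cauchy in $L_\infty\times L_\infty$. Their limit $v_\mu$ solves $Au_\mu=\eta_\mu$ and $\eta^\mu u_\mu+g^\mu\eta_\mu=1$. It remains to apply Lemmas 3.1 and 4.2 with

$$e=\frac1{g^\mu+\eta^\mu}\le\frac{e^\mu}{\mu}\le\frac{c\,m}{\sqrt\mu}.$$

## 5 An Example

A variant of the example in [6, Section 5.1] shows that the $L_q(\Omega)$ exponents in Theorems 4.3 and 4.4 are sharp for every $r\in(0,1]$. On $\Omega=(0,1)$, consider

$$\min_u\ \frac12\int_0^1\big(u(x)-x^{1/r}-p\big)^2\,dx\quad\text{s.t. } u\ge0$$

at $p=0$, with $\delta p=1$. Here $u^0=s=x^{1/r}$, $\eta^0=0$ and $u_p^0=1$. Assumption 3.3 holds, and so does Assumption 4.1 with $C=1$. For $0<\mu\le1$,

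$$u^\mu-u^0=\frac{\sqrt{s^2+4\mu}-s}{2},\qquad u_p^0-u_p^\mu=\frac12\left(1-\frac{s}{\sqrt{s^2+4\mu}}\right).$$

On the set $\{s\le\sqrt\mu\}$, which has measure $\mu^{r/2}$, these differences are at least $\sqrt\mu/2$ and $1/4$, respectively. Hence

$$\|u^\mu-u^0\|_q\ge\tfrac12\,\mu^{(r+q)/(2q)},\qquad \|u_p^\mu-u_p^0\|_q\ge\tfrac14\,\mu^{r/(2q)}.$$

In particular, the sensitivities need not converge in $L_\infty(\Omega)$.

## References

[1] D. Braess and C. Blömer. A multigrid method for a parameter dependent problem in solid mechanics. *Numer. Math.*, 57:747–761, 1990.

[2] B. Chen and P. T. Harker. A non-interior-point continuation method for linear complementarity problems. *SIAM J. Matrix Anal. Appl.*, 14:1168–1190, 1993.

[3] X. Chen and S. Xiang. Computation of error bounds for P-matrix linear complementarity problems. *Math. Program.*, 106:513–525, 2006.

[4] A. Dontchev. Implicit function theorems for generalized equations. *Math. Program.*, 70:91–106, 1995.

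[5] R. Griesse. Parametric sensitivity analysis in optimal control of a reaction-diffusion system. Part I: Solution differentiability. *Numer. Funct. Anal. Optim.*, 25:93–117, 2004.

[6] R. Griesse and M. Weiser. On the interplay between interior point approximation and parametric sensitivities in optimal control. ZIB-Report 05-44, 2005. Published in *J. Math. Anal. Appl.*, 337:771–793, 2008. Statement numbers and descriptions of proofs refer to the report.

[7] Y. Linghu, Z. Liu, and Q. Deng. A penalty approach for differentiation through black-box quadratic programming solvers. arXiv:2602.14154, 2026.

[8] J.-L. Lions and G. Stampacchia. Variational inequalities. *Comm. Pure Appl. Math.*, 20:493–519, 1967.

[9] K. Malanowski. Sensitivity analysis for parametric optimal control of semilinear parabolic equations. *J. Convex Anal.*, 9:543–561, 2002.

[10] R. Mathias and J.-S. Pang. Error bounds for the linear complementarity problem with a P-matrix. *Linear Algebra Appl.*, 132:123–136, 1990.

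[11] A. Schiela and M. Weiser. Superlinear convergence of the control reduced interior point method for PDE constrained optimization. *Comput. Optim. Appl.*, 39:369–393, 2008.

[12] K. Tracy and Z. Manchester. On the differentiability of the primal-dual interior-point method. arXiv:2406.11749, 2024.

[13] M. Ulbrich and S. Ulbrich. Superlinear convergence of affine-scaling interior-point Newton methods for infinite-dimensional nonlinear problems with pointwise bounds. *SIAM J. Control Optim.*, 38:1938–1984, 2000.

[14] M. Ulbrich and S. Ulbrich. Primal-dual interior-point methods for PDE-constrained optimization. *Math. Program.*, 117:435–485, 2009.

[15] M. Weiser. Interior point methods in function space. *SIAM J. Control Optim.*, 44:1766–1786, 2005.

[16] M. Weiser, T. Gänzler, and A. Schiela. A control reduced primal interior point method for a class of control constrained optimal control problems. *Comput. Optim. Appl.*, 41:127–145, 2008.
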